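# Sharp Quasi-Equivariance of Graph-based Polynomial Filters to Isometric Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials of the graph Laplacian are standard convolutional filters, but on a pixel grid they commute only approximately with rotations and sub-pixel translations. Khasanova and Frossard bounded this equivariance gap by a quantity that can grow exponentially with the degree $M$, even for filters of gain one. In this work we determine the worst-case gap up to constant factors, jointly in the degree, the resolution and the isometry. The result holds for every order of image smoothness and every connected, translation-invariant, finite-range lattice graph in dimension $d\ge2$. For images with bounded second derivatives on the usual grid graphs, the exponential factor is replaced by $M^{4/3}$, and this exponent is optimal. With isotropic nine-point weights the optimal exponent is $6/5$.

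## 1 Introduction

Many graph-based deep networks filter their input with polynomials of the graph Laplacian [3]. On a pixel grid such filters commute with all symmetries of the grid, and the TIGraNet architecture [1], [2] uses this to classify transformed images without data augmentation. For any other isometry, filtering before and after the transformation gives different values. Their difference at a node is called the equivariance gap.

For a filter $p(\mathcal L)=\sum_{k=0}^M\alpha_k\mathcal L^k$, an image $f$ with pixel size $h$, and a rotation by an angle $\gamma$, Khasanova and Frossard [1, Theorem 2] bound the gap by

$$\Big(\sum_{k=1}^M|\alpha_k|2^{k-3}\Big)|1-\sin\gamma-\cos\gamma|\,\big(Z+o(h^2)\big),\qquad Z=h^2\sup\big(|\partial_1^2f|+|\partial_2^2f|\big).\tag{1}$$

Their bound for translations has the same first factor. This factor is of order $(3+2\sqrt2)^M$ for the Chebyshev filter $T_M(I-\mathcal L)$, whose gain is one. Over filters of bounded gain, Eq. (1) is therefore informative only for $M=O(\log(1/h))$.

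We find the true size of the gap. In the setting of Eq. (1), with $\|p\|$ the largest gain of the filter, we prove the non-asymptotic bound

$$C\,\|p\|\,\min\big\{M^2|\sin2\gamma|,\ M^{4/3}|\sin2\gamma|^{1/3}\big\}\,Z,\tag{2}$$

and we show that it is attained, up to a constant, for every degree and every angle. It is a consequence of our main result, Theorem 1, which gives matching upper and lower bounds for all isometries, smoothness orders and lattice graphs. The lower bounds come from filters whose response is a chirp in each of many frequency bands, and from images matched to these filters.

## 2 Related work

We first review estimates of the equivariance error, and then the work on spectral filters and difference schemes that our analysis draws on.

### 2.1 Equivariance of discretized layers

The work closest to ours is [1], from which we take the notion of equivariance gap. The authors of [4] prove that suitably weighted graph Laplacians on the sphere become equivariant as the sampling is refined. On planar grids, [5] and [6] bound the equivariance error of discretized group convolutions in terms of the mesh size. The work in [7] bounds the error that interpolation causes in steerable convolutions, with a constant that depends on the filter radius and weights. These results are convergence statements or upper bounds, and they do not identify the growth of the gap with the size of the filter.

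### 2.2 Spectral filters and difference schemes

Transferability theory [8] controls the $L^2$ error of a spectral filter on band-limited signals through the Lipschitz constant of its response. The work in [9] studies which lattice kernels polynomial filters can approximate in mean square. The gap of [1] is instead a pointwise quantity, and it also depends on how the kernel spreads in space. The isotropic nine-point weights that we consider are classical, see for example [10].

Our method owes most to the maximum-norm theory of difference schemes of Brenner, Thomée and Wahlbin [11], [12]. That theory treats powers of a fixed scheme, using dyadic decompositions and $L^2$ estimates for upper bounds and oscillatory integrals for lower bounds. We follow this strategy, but we optimize over all bounded polynomials and keep every estimate uniform in the isometry. For integer smoothness we combine the classical $L^2$–$L^4$ argument for lacunary series with a theorem of DeVore and Scherer [13]. We are not aware of an earlier sharp bound on the gap in terms of the degree.

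## 3 Graph signal processing elements

We work on an infinite graph, so that there are no border effects. The nodes form a full-rank lattice $\mathcal V\subset\mathbb R^d$, $d\ge2$. Nodes $v$ and $v+n$ are joined with weight $w(n)=w(-n)\ge0$. We assume that $\sum_nw(n)=1$ and that the support $S\not\ni0$ of $w$ is finite and generates $\mathcal V$. The normalized Laplacian and its frequency response are

$$\mathcal Ly(v)=y(v)-\sum_nw(n)y(v+n),\qquad\lambda(\omega)=\sum_nw(n)(1-\cos n\cdot\omega).\tag{3}$$

The spectrum is $[0,\Lambda]$, where $\Lambda=\max\lambda\le2$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on the graph and on the smoothness order $s$ introduced below.

Let $p$ be a polynomial of degree at most $M$, $M\ge1$, and let $\|p\|=\max_{[0,\Lambda]}|p|$. The filter $\mathcal F=p(\mathcal L)$ acts by $\mathcal F(y)(v)=\sum_nK(n)y(v+n)$, where $\sum_nK(n)e^{in\cdot\omega}=p(\lambda(\omega))$. Parseval's identity gives $\sum|K(n)|^2\le\|p\|^2$. The kernel reaches only $M$ hops, so by Cauchy–Schwarz

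$$K(n)=0\ \text{ for }|n|>CM,\qquad\sum_n|K(n)|\lesssim M^{d/2}\|p\|.\tag{4}$$

For real $p$ with $\|p\|\le1$, the inequalities of Markov and Bernstein [14] state that

$$\|p^{(k)}\|\le(2M^2/\Lambda)^k,\qquad|p'(x)|\le\frac{M}{\sqrt{x(\Lambda-x)}}\quad(0<x<\Lambda).\tag{5}$$

Since $S$ spans $\mathbb R^d$, we can fix a small $c_0\in(0,1]$ such that on the ball $B=\{|\omega|\le c_0\}$

$$\nabla^2\lambda\ge cI,\qquad c|\omega|^2\le\lambda(\omega)\le\frac{\Lambda|\omega|^2}{2c_0^2}.$$

We also fix a smooth radial function $\varphi$, supported in $B$ and equal to one on $\frac12B$. The low-pass operator $\Pi$ is defined by $\widehat{\Pi U}=\varphi\hat U$.

We need three further known results.

**Littlewood–Paley inequality** [15]. If $\hat g_j$ is supported in $\{c_02^{-j-2}\le|\omega|\le c_02^{-j-1}\}$, then

$$\Big\|\sum_jg_j\Big\|_4\lesssim\Big(\sum_j\|g_j\|_4^2\Big)^{1/2}.\tag{6}$$

**Interpolation of Sobolev spaces** [13]. For an integer $s\ge1$ and $1<r<\infty$, the space $W^{s,r}(\mathbb R^d)$ is the real interpolation space $(W^{s,1},W^{s,\infty})_{1-1/r,r}$. By reiteration [16], $W^{s,4}=(W^{s,2},W^{s,\infty})_{1/2,4}$. Hence, if a functional is given by integration against a Schwartz function, its norms $\mathcal N_r$ on $W^{s,r}$ satisfy

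$$\mathcal N_4^2\lesssim\mathcal N_2\,\mathcal N_\infty.\tag{7}$$

**Stationary phase** [15]. Let $\Psi$ be real and smooth with $\nabla^2\Psi\ge cI$ on $B$, and let $\psi$ be smooth and supported in $\frac12B$. Then

$$\sup_{y\in\mathbb R^d}\Big|\int e^{i(y\cdot\zeta-t\Psi(\zeta))}\psi(\zeta)\,d\zeta\Big|\le C't^{-d/2}\qquad(t\ge1),\tag{8}$$

where $C'$ depends only on $c$, $B$ and bounds for finitely many derivatives of $\Psi$ and $\psi$.

To see this uniformity, let $\zeta_0$ minimize $|\nabla\Psi-y/t|$ on $B$. Convexity gives $|\nabla\Psi(\zeta)-y/t|\ge\frac c2|\zeta-\zeta_0|$. Take a smooth dyadic partition around $\zeta_0$. The ball of radius $t^{-1/2}$ contributes $O(t^{-d/2})$. The shell of radius $\varrho=2^it^{-1/2}$ contributes $O(\varrho^d(t\varrho^2)^{-d})$ after $d$ integrations by parts, and these terms sum to $O(t^{-d/2})$.

## 4 Equivariance of graph filters

In this section we define the worst-case gap and measure the anisotropy of the graph. We then determine the gap for a general isometry, and finally specialize the result to rotations and translations of planar images.

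### 4.1 Image model and quasi-equivariance

An image is a function $f$ on $\mathbb R^d$. For $s>0$ write $s=k+\sigma$ with $k$ an integer and $0<\sigma\le1$, and put

$$[f]_s=\max_{|\beta|=k}\sup_{x\ne x'}\frac{|\partial^\beta f(x)-\partial^\beta f(x')|}{|x-x'|^\sigma},\qquad\|f\|_{C^s}=[f]_s+\max_{|\beta|\le k}\|\partial^\beta f\|_\infty.$$

For integer $s$ this is equivalent to the $W^{s,\infty}$ norm.

At pixel size $h\in(0,1]$ the graph signal is $y(v)=f(hv)$. An isometry $g$ with linear part $R\in O(d)$ produces the signal $y_g(v)=f(hg(v))$. Let $v'$ be a node closest to $g(v)$, and let $\xi=g(v)-v'$ be the sub-pixel offset, so that $|\xi|\lesssim1$. The equivariance gap at $v$ is

$$\Delta_{\mathcal F}(v)=|\mathcal F(y_g)(v)-\mathcal F(y)(v')|.$$

For rotations about $v$ and for sub-pixel translations, this is the quantity of [1, Theorems 2 and 3].

After shifting $f$ we may take $v'=0$. With $u=f(h\,\cdot)$ we then have $\Delta_{\mathcal F}(v)=|\ell(u)|$, where

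$$\ell(u)=\sum_nK(n)\big[u(Rn+\xi)-u(n)\big].\tag{9}$$

The value of $\ell$ on the plane wave $e^{i\omega\cdot x}$ is

$$m(\omega)=e^{i\xi\cdot\omega}\big[p(\lambda(R^T\omega))-p(\lambda(\omega))\big]+(e^{i\xi\cdot\omega}-1)\,p(\lambda(\omega)).\tag{10}$$

The constant coefficient of $p$ contributes exactly $\alpha_0(u(\xi)-u(0))$ to Eq. (9). This term does not involve the graph and vanishes for rotations about $v$, so we normalize $p(0)=0$.

**Definition 1.** The worst-case equivariance gap is

$$\Gamma=\sup\big\{|\ell(f(h\,\cdot))|:\ \deg p\le M,\ p(0)=0,\ \|p\|\le1,\ \|f\|_{C^s}\le1\big\},\tag{11}$$

where $p$ and $f$ are real.

Allowing complex $p$ and $f$ changes $\Gamma$ by a factor of at most four, so we use them freely in lower bounds.

### 4.2 Graph isometries and anisotropy

Let $\mathcal G$ be the group of orthogonal matrices that preserve $w$. It is finite, because it acts faithfully on $S$. Put $\theta=\min_{Q\in\mathcal G}\|R-Q\|$. We measure the anisotropy of the graph under $R$ by

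$$D(\omega)=\lambda(R^T\omega)-\lambda(\omega),\qquad\delta(\rho)=\max_{|\omega|\le\rho}|D(\omega)|.$$

Both $K$ and $\lambda$ are invariant under $\mathcal G$, so replacing $R$ by $RQ^{-1}$ with $Q\in\mathcal G$ changes neither $\ell$ nor $D$. We therefore assume that $\|R-I\|=\theta$.

Write $D=\sum_{i\ge2}D_i$ as a sum of homogeneous Taylor terms, and let $\|D_i\|$ be the maximum of $|D_i|$ on the unit sphere.

**Lemma 1.** *Let $N=2|S|$. The following hold uniformly in $R$, $\xi$ and $0<\rho\le1$.*

*(a) $\delta(\rho)\asymp\sum_{2\le i<N}\|D_i\|\rho^i$, and $|D(\rho z)|\lesssim\delta(\rho)e^{C|z|}$ for $z\in\mathbb C^d$.*

*(b) $\delta(1)\asymp\theta$.*

*(c) Fix a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R^d)$. For $\tau\ge0$ let $\phi(\zeta)=\rho\,\xi\cdot\zeta+\tau D(\rho\zeta)$ and $A=\rho|\xi|+\tau\delta(\rho)$. Then $\phi$ and each of its derivatives are $O(A)$ on the support of $\chi$, and*

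$$\int\chi\,|e^{i\phi}-1|^2\gtrsim\min\{1,A\}^2.$$

*The constants in (c) may depend on $\chi$ and on the order of the derivative, but not on $\tau$.*

*Proof of Lemma 1.* (a) Denote the sum by $\tilde\delta(\rho)$. For a unit vector $e$, the function $t\mapsto D(te)$ is a combination of at most $N$ exponentials with bounded frequencies. It therefore solves a monic linear differential equation of order $N$ with bounded constant coefficients. Its $i$th derivative at zero is thus at most $C^i$ times the largest one of order less than $N$. This gives

$$\|D_i\|\rho^i\le C^i\tilde\delta(\rho)/i!\qquad\text{for all }i.$$

By polarization, $|D_i(z)|\le C^i\|D_i\||z|^i$ for complex $z$. Hence $|D(\rho z)|\le\tilde\delta(\rho)e^{C|z|}$.

If $\tilde\delta(\rho)=0$, then $D=0$. Otherwise the entire functions $D(\rho\,\cdot)/\tilde\delta(\rho)$ form a normal family. For every limit of this family, the norms of the Taylor terms of degree less than $N$ sum to one. No limit therefore vanishes identically on the real unit ball, and compactness gives $\delta\asymp\tilde\delta$.

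(b) Clearly $\delta(1)\lesssim\theta$. Suppose that $\delta(1)/\theta\to0$ along a sequence of matrices. Every limit matrix preserves $\lambda$ on the unit ball, hence everywhere, and so lies in $\mathcal G$. Thus $\theta\to0$. Along a subsequence, $(R^T-I)/\theta$ tends to a skew-symmetric matrix $Y\neq0$ with $\nabla\lambda(\omega)\cdot Y\omega=0$ on the unit ball. Then $e^{tY}\in\mathcal G$ for all $t$, which contradicts the finiteness of $\mathcal G$.

(c) We may assume $A>0$. The function $\phi/A$ is a convex combination of an odd linear function and of the even function $D(\rho\,\cdot)/\delta(\rho)$, each of maximum modulus one on the unit ball. (A term of weight zero is omitted.) By (a), the functions $\phi/A$ form a normal family, which gives the derivative bounds. Every limit $\phi_0$ vanishes at zero and has maximum modulus at least $1/2$ on the unit ball, so it is analytic and nonconstant.

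If the integral bound failed, the ratio of its two sides would tend to zero along a sequence with $\phi/A\to\phi_0$ and $A\to A_0\in[0,\infty]$. There are three cases.

- If $A_0=0$, the ratio tends to $\int\chi\phi_0^2>0$.
- If $0<A_0<\infty$, the integral tends to $\int\chi|e^{iA_0\phi_0}-1|^2>0$.
- If $A_0=\infty$, take a nonzero smooth $\chi_1$ with $0\le\chi_1\le\chi$, supported where $\nabla\phi_0\ne0$. Integration by parts gives $\int\chi_1|e^{i\phi}-1|^2\to2\int\chi_1>0$.

Each case is a contradiction. ∎

### 4.3 General isometric transformations

The gap is governed by the dyadic frequencies between $\rho_*=\max\{h,1/M\}$ and one. Let $J=\lfloor\log_2(1/\rho_*)\rfloor$ and $\rho_j=2^{-j}$. Put $\kappa=M\theta+|\xi|$ and

$$\eta(\rho)=\min\Big\{1,\ \frac{M\delta(\rho)}\rho+|\xi|\rho\Big\},\qquad a_j=(M\rho_j)^{d/2}\rho_j^{-s}\,\eta(\rho_j)\quad(0\le j\le J).\tag{12}$$

**Theorem 1.** *Let $s>0$. Set $q=2$ if $s$ is an integer and $q=1$ otherwise. For every degree $M\ge1$, every $h\in(0,1]$ and every isometry,*

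$$\Gamma\asymp\underbrace{h^sM^{d/2}\min\{1,\kappa\}^{\min\{s,1\}}}_{\Gamma_1}+\underbrace{h^s\Big(\sum_{j=0}^Ja_j^q\Big)^{1/q}}_{\Gamma_2}+\underbrace{\frac{\delta(h)+|\xi|h^3}{\rho_*^2}}_{\Gamma_3}.\tag{13}$$

*The constants depend only on the graph and on $s$.*

The three terms come from high, intermediate and low frequencies of the image, respectively.

*Proof of Theorem 1.* Lemma 1(a),(b) gives

$$\eta(\rho')\lesssim\eta(\rho)\ \ (\rho'\le\rho\le1),\qquad a_{j+1}\asymp a_j,\qquad\eta(1)\asymp\min\{1,\kappa\}.\tag{14}$$

We first prove the upper bound, and then bound $\Gamma$ from below by each of the three terms.

**Upper bound:** Let $p$ and $f$ be as in Eq. (11), and let $u=f(h\,\cdot)$. If $Mh\le1$, let $P$ be the Taylor polynomial of $u$ of degree $k$ at zero. Otherwise let $P=0$. By Eq. (4) there is a fixed $\psi\in C_c^\infty$ such that $\psi(\cdot/M)=1$ at all the points that occur in Eq. (9). With $U=\psi(\cdot/M)(u-P)$ we have

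$$\ell(u)=\ell(U-\Pi U)+\ell(\Pi U)+\ell(P).$$

In both cases $|\partial^\beta(u-P)|\lesssim h^s\rho_*^{|\beta|-s}$ on $\{|x|\le CM\}$ for $|\beta|\le k$, and $[u-P]_s\le h^s$. Since $1/M\le\rho_*$, the product rule gives

$$\operatorname{supp}U\subset\{|x|\le CM\},\qquad\|U\|_\infty\lesssim h^s\rho_*^{-s},\qquad[U]_s\lesssim h^s.\tag{15}$$

*High frequencies.* The kernel of $\Pi$ has integral one and vanishing higher moments. By Taylor's formula, $V=U-\Pi U$ satisfies $\|V\|_\infty\lesssim h^s$. It also satisfies $\|\nabla V\|_\infty\lesssim h^s$ if $s>1$, and $[V]_s\lesssim h^s$ if $s\le1$. On the support of $K$ we have $|Rn+\xi-n|\lesssim\kappa$. Eq. (4) now gives $|\ell(V)|\lesssim\Gamma_1$.

*Intermediate frequencies.* For $\omega\in B$, both $\lambda(\omega)$ and $\lambda(R^T\omega)$ lie in $[c|\omega|^2,\Lambda/2]$. Eq. (10), Bernstein's inequality and the bound $|m|\le2$ give $|m(\omega)|\lesssim\eta(|\omega|)$.

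Split $B$ into the shells $B_j=\{c_0\rho_j/2<|\omega|\le c_0\rho_j\}$, $j<J$, and the ball $B_J=\{|\omega|\le c_0\rho_J\}$. Since $\ell(\Pi U)=(2\pi)^{-d}\int m\varphi\hat U$, Cauchy–Schwarz on each piece gives

$$|\ell(\Pi U)|\lesssim M^{-d/2}\sum_{j=0}^Ja_j\,\rho_j^s\|\hat U\|_{L^2(B_j)}.\tag{16}$$

If $s$ is an integer, Cauchy–Schwarz in $j$ and Plancherel's identity give, for every $U\in W^{s,2}$,

$$|\ell(\Pi U)|\lesssim M^{-d/2}\|a\|_2\big(\|\nabla^sU\|_2+\rho_*^s\|U\|_2\big).\tag{17}$$

For our $U$ this is $O(\Gamma_2)$ by Eq. (15).

If $s$ is not an integer, Eq. (15) gives $\|\nabla^kU(\cdot+t)-\nabla^kU\|_2\lesssim h^sM^{d/2}|t|^\sigma$ for all $t\in\mathbb R^d$. Apply Plancherel's identity with $t$ equal to each coordinate vector divided by $\rho_j$. This yields $\rho_j^s\|\hat U\|_{L^2(B_j)}\lesssim h^sM^{d/2}$ for $j<J$. For $j=J$ the same bound follows from $\|U\|_2\lesssim h^s\rho_*^{-s}M^{d/2}$. Hence the right side of Eq. (16) is again $O(\Gamma_2)$.

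*Low frequencies.* We may assume $Mh\le1$. For complex $|z|\le h$, both $\lambda(z)$ and $\lambda(R^Tz)$ are $O(h^2)$. Markov's inequality and Taylor expansion at zero give $|p'(x)|\lesssim M^2$ for complex $|x|\le CM^{-2}$. Using $p(0)=0$, Eq. (10) and Lemma 1(a), we obtain

$$|m(z)|\lesssim M^2(\delta(h)+|\xi|h^3)=\Gamma_3\qquad(|z|\le h).$$

Cauchy's estimates give $|\ell(x^\beta)|=|\partial^\beta m(0)|\lesssim h^{-|\beta|}\Gamma_3$. The coefficient of $x^\beta$ in $P$ is $O(h^{|\beta|})$, so $|\ell(P)|\lesssim\Gamma_3$. This proves the upper bound.

**Lower bound by $\Gamma_3$:** Let $M'=\lfloor1/\rho_*\rfloor\le M$ and $p(x)=\frac12\big(1-T_{M'}(1-2x/\Lambda)\big)$. This filter is admissible and $p'(0)=M'^2/\Lambda$. By Eq. (5), $p'\asymp\rho_*^{-2}$ on $[0,c\rho_*^2]$. With $p_1=p(\lambda(R^T\omega))$ and $p_2=p(\lambda(\omega))$ we have

$$|m(\omega)|^2=(p_1-p_2)^2+4p_1p_2\sin^2(\xi\cdot\omega/2).$$

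For a small fixed $c_1$ and $|\omega|\le c_1h$, it follows that

$$|m(\omega)|\gtrsim\rho_*^{-2}\big(|D(\omega)|+|\omega|^2|\xi\cdot\omega|\big).$$

The images $e^{i\omega\cdot x/h}$ have bounded $C^s$ norm. Maximizing over $\omega$ and using $\delta(c_1h)\asymp\delta(h)$ gives $\Gamma\gtrsim\Gamma_3$.

The same computation with $p(x)=x/\Lambda$, frequencies $|\omega|\le c_1$ and images $h^se^{i\omega\cdot x/h}$ gives

$$\Gamma\gtrsim h^s(\theta+|\xi|).\tag{18}$$

**Construction of a chirp filter:** Fix a nonzero smooth $\chi\ge0$ supported in $\{c_0/4<|\zeta|<c_0/2\}$. There is an interval $X=[c_2,\Lambda/2]$, $c_2>0$, such that $\lambda(\rho\zeta)\in\rho^2X$ for all $\zeta$ in this annulus and all $0<\rho\le1$. Fix $b\in C_c^\infty(0,\infty)$ with $0\le b\le1$ and $b=1$ on $X$. Fix an integer $j_0$ such that the functions $b(x/\rho_j^2)$ have disjoint supports when their indices differ by at least $j_0$.

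Let $\nu\in(0,1)$ be a small constant, chosen below. Call $j\in\{0,\dots,J\}$ *good* if $t_j:=\nu M\rho_j\ge1$. Let $E$ be any set of good indices that are congruent modulo $j_0$. We construct a single complex polynomial $p$ with $\deg p\le M$, $p(0)=0$ and $\|p\|\le2$. We also construct Schwartz functions $u_j$, $j\in E$, with spectrum in $\rho_j\operatorname{supp}\chi$, such that for $|\beta|\le k+1$

$$\|\partial^\beta u_j\|_\infty\lesssim\rho_j^{|\beta|},\qquad\|\partial^\beta u_j\|_2\lesssim M^{d/2}\rho_j^{|\beta|},\qquad\operatorname{Re}\ell(u_j)\gtrsim\rho_j^sa_j.\tag{19}$$

Until $\nu$ is fixed, all constants are independent of it. They never depend on $E$.

Let $\tau_j=\nu M/\rho_j$ and $x(t)=\Lambda(1-\cos t)/2$, so that $|x'|=\sqrt{x(\Lambda-x)}$. Define the even periodic function

$$H(t)=\sum_{j\in E}b\big(x(t)/\rho_j^2\big)\,e^{i\tau_jx(t)}.$$

Then $|H|\le1$ and $H(0)=0$. On the support of the $j$th term we have $|x'|\lesssim\rho_j$ and $|x''|\lesssim1$. Since $j$ is good, $\rho_j^{-2}\le\tau_j$. Therefore

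$$|H''|\lesssim\tau_j^2\rho_j^2+\tau_j\le2\nu^2M^2.$$

Convolve $H$ with a Jackson kernel [14], that is, an even nonnegative trigonometric polynomial of degree at most $M$ with integral one and second moment $O(M^{-2})$. The result $\tilde H$ satisfies

$$|\tilde H|\le1,\qquad|\tilde H-H|\lesssim\nu^2,\qquad|\tilde H'-H'|\lesssim\nu^2M.$$

As $\tilde H$ is even, we can define the polynomial $p$ by $p(x(t))=\tilde H(t)-\tilde H(0)$. On the interval $\rho_j^2X$ we have $|x'|\asymp\rho_j$. There the error $e_j(x)=p(x)-e^{i\tau_jx}$ satisfies

$$|e_j|\lesssim\nu^2,\qquad|e_j'|\lesssim\nu^2M/\rho_j.\tag{20}$$

Let $\phi_j$ and $A_j$ be as in Lemma 1(c), with $\rho=\rho_j$ and $\tau=\tau_j$. Put $\mu_j=\min\{1,A_j\}$, and note that $\mu_j\ge\nu\eta(\rho_j)$. Replacing $p(x)$ by $e^{i\tau_jx}$ in Eq. (10), at $\omega=\rho_j\zeta$, gives

$$m_j(\zeta)=e^{i\tau_j\lambda(\rho_j\zeta)}\big(e^{i\phi_j(\zeta)}-1\big)=e^{i\rho_j\xi\cdot\zeta+i\tau_j\lambda(\rho_jR^T\zeta)}-e^{i\tau_j\lambda(\rho_j\zeta)}.\tag{21}$$

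On the support of $\chi$ we have $|m_j|\lesssim\mu_j$. Eqs. (10) and (20) also give $|m(\rho_j\zeta)-m_j(\zeta)|\lesssim\nu^2\eta(\rho_j)\le\nu\mu_j$ there. By Lemma 1(c),

$$\operatorname{Re}\int\chi(\zeta)\,m(\rho_j\zeta)\,\overline{m_j(\zeta)}\,d\zeta\ge(c-C\nu)\mu_j^2.\tag{22}$$

We now fix $\nu$ so that $C\nu\le c/2$.

If $\mu_j=0$, take $u_j=0$. Otherwise take

$$u_j(x)=\frac{t_j^{d/2}}{\mu_j}\int\chi(\zeta)\,\overline{m_j(\zeta)}\,e^{i\rho_jx\cdot\zeta}\,d\zeta.$$

The third bound of Eq. (19) follows from Eq. (22), and the second from Plancherel's identity.

For the first bound, write $\tau_j\lambda(\rho_j\zeta)=t_j\Psi(\zeta)$ with $\Psi(\zeta)=\rho_j^{-2}\lambda(\rho_j\zeta)$. The phases $\Psi$ and $\Psi\circ R^T$ satisfy the assumptions of Eq. (8) uniformly in $j$ and $R$. If $A_j\le1$, we use the first form in Eq. (21) and apply Eq. (8) with amplitude $\zeta^\beta\chi\,(e^{-i\phi_j}-1)/A_j$, whose derivatives are bounded by Lemma 1(c). If $A_j>1$, then $\mu_j=1$, and we apply Eq. (8) to each term of the second form, with amplitude $\zeta^\beta\chi$. This proves Eq. (19).

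**Lower bound by $\Gamma_2$:** If $M<1/\nu$, then $M$ and $J$ are bounded. Hence $\Gamma_2\lesssim h^s(\theta+|\xi|)$, and Eq. (18) applies.

Otherwise the good indices form a nonempty initial segment of $\{0,\dots,J\}$ that omits at most $1+\log_2(1/\nu)$ indices. Since $a_{j+1}\asymp a_j$, some residue class $E$ of good indices satisfies $\sum_{j\in E}a_j^q\gtrsim\|a\|_q^q$. We use the filter constructed for this $E$.

Suppose first that $s$ is not an integer, and let

$$f(x)=\sum_{j\in E}(h/\rho_j)^s\,u_j(x/h).$$

Since $\rho_j\ge h$, Eq. (19) bounds the derivatives of $f$ of order at most $k$ by convergent geometric series. The increment of a $k$th derivative over a distance $t$ is at most

$$C\sum_j(h/\rho_j)^\sigma\min\{1,t\rho_j/h\}\lesssim t^\sigma,$$

because $0<\sigma<1$. Thus $\|f\|_{C^s}\lesssim1$, while $\operatorname{Re}\ell(f(h\,\cdot))\gtrsim h^s\sum_{j\in E}a_j\gtrsim\Gamma_2$.

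Now let $s$ be an integer, and assume $a\neq0$. Let $\mathcal N_r$ be the norm of the functional $U\mapsto\ell(\Pi U)$ with respect to

$$\|U\|_{s,r}=\sum_{|\beta|\le s}\rho_*^{s-|\beta|}\|\partial^\beta U\|_r.$$

The substitution $U=\rho_*^{-s}F(\rho_*\,\cdot)$ gives $\|U\|_{s,r}=\rho_*^{-d/r}\|F\|_{W^{s,r}}$. The powers of $\rho_*$ cancel in Eq. (7), which therefore holds for these norms with the same constant. We estimate its three terms.

- Eq. (17), applied to the real and imaginary parts of $p$, gives $\mathcal N_2\lesssim M^{-d/2}\|a\|_2$.
- Since $h\le\rho_*$, the image $f=h^s(\Pi U)(\cdot/h)$ satisfies $\|f\|_{C^s}\lesssim\|U\|_{s,\infty}$. Hence $\mathcal N_\infty\lesssim h^{-s}\Gamma$.
- Take $U=\sum_{j\in E}a_j\rho_j^{-s}u_j$. Then $\Pi U=U$ and $\operatorname{Re}\ell(U)\gtrsim\|a\|_2^2$. Eq. (19) gives $\|\partial^\beta u_j\|_4\lesssim M^{d/4}\rho_j^{|\beta|}$. By Eq. (6) and $\rho_*\le\rho_j$, we get $\|U\|_{s,4}\lesssim M^{d/4}\|a\|_2$. Hence $\mathcal N_4\gtrsim M^{-d/4}\|a\|_2$.

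Substituting these bounds in Eq. (7) gives $\Gamma\gtrsim h^s\|a\|_2=\Gamma_2$.

**Lower bound by $\Gamma_1$:** If $s\ge1$, or if $\kappa$ exceeds a fixed positive constant, then $\Gamma_1\lesssim h^sa_0\le\Gamma_2$. It remains to treat $s<1$ and small $\kappa>0$.

Let $4r_0$ be the least distance between nodes, and let $z_n=Rn+\xi-n$. We may assume that $|z_n|\le C\kappa\le r_0$ on the support of every admissible kernel. For Lipschitz $u$ we have $|\ell(u)|\le[u]_1\sum|K(n)||z_n|$. The case $s=h=1$, which is already proved, therefore provides an admissible filter with

$$\sum_n|K(n)||z_n|\gtrsim M^{d/2}\kappa.$$

For this filter put

$$u(x)=\sum_n\operatorname{sgn}K(n)\,\max\big\{0,\min\{|x-n|,\,2r_0-|x-n|\}\big\}^s.$$

The summands are nonzero on disjoint sets, so $f=h^su(\cdot/h)$ has $\|f\|_{C^s}\lesssim1$. Moreover,

$$\ell(u)=\sum_n|K(n)||z_n|^s\gtrsim\kappa^{s-1}\sum_n|K(n)||z_n|\gtrsim M^{d/2}\kappa^s.$$

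Hence $\Gamma\gtrsim\Gamma_1$, and the theorem is proved. ∎

### 4.4 Rotation

We now take $\mathcal V=\mathbb Z^2$, with weight $w_1>0$ on the four axial neighbors and $w_2\ge0$ on the four diagonal ones. Set $r=6$ if $w_1=4w_2$, and $r=4$ otherwise. The 4-nn and 8-nn graphs of [1] both have $r=4$. For a rotation by $\gamma$ about the node $v$ we have $\xi=0$, $\theta\asymp|\sin2\gamma|$ and $\kappa=M\theta$.

We write out Eq. (13) for $Mh\le1$, which covers all filters that fit inside an image of unit size.

**Theorem 2.** *For these graphs, every angle $\gamma$ and $Mh\le1$,*

$$\Gamma\asymp\begin{cases}h^sM\min\{1,\kappa^s\},&0<s<1,\\ hM\sqrt{\log(1+\kappa^2)},&s=1,\\ h^sM\min\{\kappa,\ \kappa^{(s-1)/(r-1)}\},&1<s<r,\\ h^rM\kappa\sqrt{\log 2M},&s=r,\\ h^rM\kappa,&s>r.\end{cases}\tag{23}$$

*Proof of Theorem 2.* We expand Eq. (3). The quadratic term of $\lambda$ is radial. Up to a radial term, the quartic term is $\frac16(w_1-4w_2)\omega_1^2\omega_2^2$. When $w_1=4w_2$, the term of degree six is $\frac1{600}|\omega|^2\omega_1^2\omega_2^2$, again up to a radial term.

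At polar angle $t$ we have $\omega_1^2\omega_2^2=|\omega|^4(1-\cos4t)/8$. Hence $D_i=0$ for $i<r$, and $\|D_r\|\asymp|\sin2\gamma|$. Lemma 1 gives $\|D_i\|\lesssim\theta$ for $i<N$, and so $\delta(\rho)\asymp\theta\rho^r$. Consequently

$$a_j\asymp M\min\{\rho_j^{1-s},\ \kappa\rho_j^{r-s}\},\qquad\Gamma_3\asymp h^rM\kappa\asymp(Mh)^{r-s}h^sa_J.$$

Thus $\Gamma_3\lesssim\Gamma_2$ for $s\le r$. Recall also that $\Gamma_1\lesssim\Gamma_2$ for $s\ge1$.

We may assume $\kappa>0$. The second entry of the minimum applies for $\rho_j\le\bar\rho:=\min\{1,\kappa^{-1/(r-1)}\}$, and $\bar\rho\ge(2M)^{-1/3}$.

- If $s<1$, then $\Gamma_2\asymp h^sa_0\lesssim\Gamma_1$.
- If $s=1$, then $\|a\|_2^2\asymp M^2\sum_j\min\{1,\kappa\rho_j^{r-1}\}^2\asymp M^2\log(1+\kappa^2)$.
- If $1<s<r$, the terms decay geometrically on both sides of $\bar\rho$, so $\|a\|_q\asymp M\kappa\bar\rho^{\,r-s}$.
- If $s=r$, then $a_j\lesssim M\kappa$ for all $j$, and $a_j\asymp M\kappa$ for a number of indices comparable to $\log2M$.
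- If $s>r$, then $\Gamma_2\asymp h^sa_J\lesssim\Gamma_3$.

These five cases give Eq. (23). ∎

We can now prove Eq. (2). Like Eq. (1), it involves only the pure second derivatives of the image. It also covers bilinear interpolation of the rotated image, which is used in the analysis of [1].

**Corollary 1.** *Let $r=4$, let $f\in C^2(\mathbb R^2)$ be bounded, and let $Z$ be as in Eq. (1). For every $h$, every rotation about $v$ and every $p$ of degree at most $M$,*

$$\Delta_{\mathcal F}(v)\lesssim\|p\|\,\min\{M^2\theta,\ M^{4/3}\theta^{1/3}\}\,Z.\tag{24}$$

*This bound is optimal up to a constant for every $M$, $\gamma$ and $h$. The inequality remains valid if $y_g$ is computed from $y$ by bilinear interpolation.*

*Proof of Corollary 1.* The constant coefficient does not affect the gap, and $\|p-p(0)\|\le2\|p\|$. We may therefore assume that $p(0)=0$, $\|p\|\le1$ and $\kappa>0$.

Let $1<s<4$, and let $V$ have finite $C^s$ norm. Apply Theorem 2 with pixel size $\varepsilon$ to the image $\varepsilon^sV(\cdot/\varepsilon)$, and let $\varepsilon\to0$. This gives

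$$|\ell(V)|\lesssim M\kappa\bar\rho^{\,4-s}[V]_s.\tag{25}$$

For $\rho\in2^{\mathbb Z}$, let $V_\rho$ be obtained from $u=f(h\,\cdot)$ by the Fourier multiplier $\varphi(\omega/\rho)-\varphi(2\omega/\rho)$. Since $u$ is bounded and continuous, and $\ell$ annihilates constants, $\ell(u)=\sum_\rho\ell(V_\rho)$.

The multiplier vanishes near zero, so it can be divided by $|\omega|^2$. As $\|\partial_1^2u+\partial_2^2u\|_\infty\le Z$, scaling gives $[V_\rho]_s\lesssim\rho^{s-2}Z$. We use Eq. (25) with $s=5/2$ for $\rho\le\bar\rho$, and with $s=3/2$ for $\rho>\bar\rho$. Summing gives

$$|\ell(u)|\lesssim M\kappa\bar\rho^{\,2}Z=M\min\{\kappa,\kappa^{1/3}\}Z,$$

which is Eq. (24).

Both sides of Eq. (24) depend on $f$ and $h$ only through $u$. Optimality for every $h$ thus follows from Theorem 2 with $s=2$ and pixel size $1/M$, after mollifying the image.

Finally, the one-dimensional interpolation error formula, applied in each variable, bounds the bilinear interpolation error of $u$ at $x$ by $CZ\operatorname{dist}(x,\mathbb Z^2)$. At the points $Rn$ this distance is $O(\min\{1,\kappa\})$. By Eq. (4), interpolation changes the gap by $O(M\min\{1,\kappa\}Z)$, which is within the bound. ∎

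### 4.5 Translation

For a sub-pixel translation we have $R=I$, and the anisotropy of the graph plays no role.

**Theorem 3.** *Let $d=2$. For every graph of Section 3, every sub-pixel translation $\xi$ and $Mh\le1$,*

$$\Gamma\asymp\begin{cases}h^sM|\xi|^{\min\{s,1\}},&0<s<2,\\ h^2M|\xi|\sqrt{\log2M},&s=2,\\ h^sM^{s-1}|\xi|,&2<s\le3,\\ h^3M^2|\xi|,&s>3.\end{cases}\tag{26}$$

*Proof of Theorem 3.* Here $\delta=0$, so

$$a_j\asymp M|\xi|\rho_j^{2-s},\qquad\Gamma_3=h^3M^2|\xi|\asymp(Mh)^{3-s}h^sa_J.$$

The norm $\|a\|_q$ is comparable to $a_0$ for $s<2$, to $a_0\sqrt{J+1}$ for $s=2$, and to $a_J$ for $s>2$. Substituting in Eq. (13) gives the result. ∎

The case $s=3$ is the setting of [1, Theorem 3]. For filters with $p(0)=0$, the factor $\sum_k|\alpha_k|2^{k-3}$ is thus replaced by the optimal $C\|p\|M^2|\xi|$.

### 4.6 Discussion

**Admissible degrees.** Fix an angle that is not a multiple of $\pi/2$, and let $r=4$, $s=2$ and $h\to0$. Then $\Gamma\to0$ if and only if $M=o(h^{-3/2})$. Sufficiency follows from Corollary 1. For necessity, the term $\rho_j\asymp M^{-1/3}$ of Eq. (13) gives $\Gamma\gtrsim h^2M^{4/3}$ for $M\le h^{-3}$, with a constant that depends on the angle, and $\Gamma$ is nondecreasing in $M$. Theorem 2 also shows that the gap tends to zero uniformly over all degrees $M\le1/h$ exactly when $s>1$.

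**Choice of the graph.** At a fixed such angle, with $s=2$ and $Mh\le1$, the weights $w_1=1/5$, $w_2=1/20$ reduce the order of the gap from $h^2M^{4/3}$ to $h^2M^{6/5}$. For $s>6$ they reduce it from $h^4M^2$ to $h^6M^2$. They use the same edges as the 8-nn graph.

**Uniformity.** For some filters the main term of Eq. (1) is smaller than the bound in Eq. (24), but that term alone does not bound the gap uniformly over images. Take $p(x)=(x/2)^M$ on the 4-nn graph, with $M$ large. The function $\lambda$ has a nondegenerate maximum at $(\pi,\pi)$. Along the circle $|\omega|=\sqrt2\,\pi$, the response $p\circ\lambda$ therefore falls from $1$ to $1/2$ within an arc of length $O(M^{-1/2})$. By the mean value theorem, some plane wave with $Z\asymp1$ has gap at least $c\sqrt M|\gamma|$ as $\gamma\to0$. The main term of Eq. (1) is only about $|\gamma|Z/8$. Eq. (1) should thus be read as an asymptotic statement for a fixed image, whereas Eq. (24) has no remainder.

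## 5 Conclusion

We have determined, up to constants, the worst-case equivariance gap of Laplacian polynomial filters on lattice graphs, for every degree, resolution, isometry and order of smoothness. The gap grows polynomially with the degree, with exponent $4/3$ for rotations in the setting of [1]. The constants are not explicit. The analysis concerns the linear filters away from image borders, and does not cover the dynamic pooling layers of TIGraNet.
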